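\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\bW}{\mathbf W}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exact Order-Risk Floors for Random Ordered Transport Dynamics}
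\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leakage floor can be computed from the geometry of the order. The main stability theorem for conditional random ordered transport spaces (CROTS), due to Luo and Yang, bounds the long-run order-risk leakage of a random measure-valued operator under two hypotheses: strict contraction, and an affine recursion for the leakage itself. We remove both. For finite risk functionals, contraction alone already forces the floor to be zero. Our main theorem is a maximal inequality for operators that need not be contractive or continuous. It holds for a class of regular orders, and requires only that a ball be uniformly attracted to a sufficiently small concentric ball and that the order defects of the iterates be $q$-summable. When the ball is attracted to a point, however slowly, the orbits converge almost surely and the floor of every finite risk functional vanishes. In general the floor is bounded by a modulus of stochastic-order intervals. For atomless evidence this modulus is the exact worst-case floor, for every conditional risk functional. We evaluate it on the line and find the sharp H\"older exponent $1/p$ in higher dimensions. The summability condition is optimal, and uniformity of attraction cannot be dropped. Over a separable ordered Banach space, the zero-floor theorem holds exactly when the cone is normal and generating.
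\end{abstract}

\noindent\textbf{Keywords:} optimal transport, stochastic order, conditional risk, maximal inequalities, chaining, monotone dynamics.

\section{Introduction}

Stability of a learning system is usually proved on average, while reliability is judged one environment at a time. The CROTS framework of \citet{luo2026} contains both viewpoints. Random probability measures are compared in an averaged Wasserstein metric $\bW$. A transition $\mu\mapsto T\mu$ is scored by its leakage $L_T(\mu)$, a random variable that depends on the available evidence.

The main theorem of that paper, ``Ambient convergence with order-risk control'', assumes that $T$ is a strict contraction for $\bW$ and that the orbit $\mu_n=T^n\mu_0$ satisfies
\begin{equation}\label{eq:recursion}
L_T(\mu_{n+1})\le a_0L_T(\mu_n)+\zeta,\qquad 0\le a_0<1.
\end{equation}
It concludes that $\mu_n$ converges in $\bW$ and that the floor $\limsup_nL_T(\mu_n)$ is at most $\zeta/(1-a_0)$. Control of the leakage is therefore an input to the theorem. This leaves open when a floor is really present and what determines its height.

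Ambient estimates alone cannot answer these questions. Each iterate may be good outside a small set of environments, while these sets cover every environment infinitely often. We give a Lipschitz operator whose orbits converge uniformly in $\bW$ and whose floor is $+\infty$ almost surely. Our thesis is that order rules this out.
\begin{quote}
\emph{A uniformly attracting dynamics that nearly preserves order keeps long stretches of an orbit close to one small order interval. The worst-case floor is the risk diameter of such intervals.}
\end{quote}

\paragraph{The theorem at a glance.}
Let $\beta$ be the limiting radius, around a target $\mu^\star$, of the iterated images of a sufficiently large ball. Let $\eps_n$ measure how far the iterates from time $n$ onward are from preserving order on that ball. Let $\Delta(r)$ be the largest $L^q$ risk of a transition inside an order interval whose endpoints are at distance less than $r$ from $\mu^\star$. For regular orders, Theorem~\ref{thm:main} gives
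\[
\boxed{\ \sum_n\eps_n^q<\infty\ \text{ and }\ \beta<r
\quad\Longrightarrow\quad
\Big\|\limsup_{n\to\infty}L_T(T^n\mu_0)\Big\|_q\le\Delta(r).\ }
\]
For atomless evidence, no smaller number can replace $\Delta(r)$. The summability condition holds for every strict contraction, where $\eps_n$ decays geometrically, and for every order-preserving operator, where $\eps_n=0$.

\paragraph{Guiding example.}
Order $\R^N$ by a closed convex pointed cone with interior. Take conditional expectation as the risk, with transport exponent $p\le q$ and order penalty $\lambda$. Suppose that an order-preserving learned operator is uniformly $\delta$-close to an ideal $\alpha$-contraction. On the line, the $L^q$ norm of its floor is at most
\[
2(1+\lambda)^{1/p}\,\frac{\delta}{1-\alpha},
\]
and this value is attained. For $N\ge2$, $p>1$ and a boundedly supported target, the worst-case floor has the larger order $\delta^{1/p}$. Without order preservation it can be infinite for every $\delta>0$.

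\paragraph{How to read the paper.}
Table~\ref{tab:map} lists the results. Section~\ref{sec:brackets} develops the geometry, and Section~\ref{sec:operators} proves the main theorem. The appendices contain the Euclidean computations and the counterexamples.

\begin{table}[t]
\centering\small
\caption{Map of the results.}\label{tab:map}
\begin{tabular}{L{0.2\linewidth}L{0.18\linewidth}L{0.52\linewidth}}
\toprule
Block & Result & Meaning\\
\midrule
Order brackets & Theorem~\ref{thm:moduli} & Order intervals shrink, with sharp Euclidean rates\\
Contractions & Proposition~\ref{prop:contraction} & The recursion is unnecessary and the floor is zero\\
Chaining & Proposition~\ref{prop:chain} & An orbit sampled at random times lies in a small bracket\\
General operators & Theorem~\ref{thm:main} & Maximal convergence and the exact floor\\
Necessity & Theorem~\ref{thm:necessity} & Summability, uniformity and the cone conditions are needed\\
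\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
We first settle the contractive case for an arbitrary closed order. For the finite risk functionals defined by Luo and Yang, hypothesis~\eqref{eq:recursion} can be deleted, and the conclusion becomes geometric decay to zero. This step is elementary.

The second and central contribution removes contraction. We prove $L^q$ bounds for $\sup_{k\ge n}W_p(\mu_k,\mu^\star)$ and $\sup_{k\ge n}L_T(\mu_k)$ with no condition on the speed of ambient attraction. The proof merges pairs of iterates by a common upper bound and lets the dynamics absorb the cost of each merger.

The third contribution is exactness. We construct operators that match the floor bound for every risk functional when the evidence is atomless. We also identify the summability threshold and characterize the Banach cones for which the zero-floor theorem is true.

\section{Background and Positioning}

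We first compare the result with its nearest predecessors and identify the borrowed tools. We then set up notation.

The space, the soft transport cost and the leakage are those of \citet{luo2026}. The interaction of metric and stochastic order, including directed distances, is studied by \citet{fritz2020}. The multivariate stochastic order is not a lattice \citep{muller2006}, so a supremum of iterates is not available in our setting. Random fixed point theorems beyond strict contraction, such as that of \citet{shi2026}, impose locality and almost sure estimates in each fiber. Our operators may mix environments, and our quantitative hypotheses are averaged over them.

Almost sure convergence for order-preserving nonlinear operators belongs to ergodic theory. \citet{krengel1987} showed that Ces\`aro means of iterates can fail to converge almost everywhere, even under nonexpansiveness. \citet{lin1991} and \citet{wittmann1991} obtained maximal and pointwise theorems for recursively defined nonlinear averages. Applying a monotone operator to an upper bound of finitely many terms is a classical device, used in the proof of Hopf's lemma by \citet{garsia1965}. We combine it with dyadic chaining, which goes back to Kolmogorov \citep[see][]{talagrand2014}. Our conclusions concern the iterates themselves.

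Trapping trajectories in shrinking order intervals is also the mechanism behind synchronization of monotone random systems \citep{chueshov2004,flandoli2017}, and we use a lemma from that literature. Normal generating cones are the usual setting for stability criteria for positive systems \citep{gluck2021,mironchenko2021}. Table~\ref{tab:boundary} summarizes the differences. We are not aware of an earlier form of Theorem~\ref{thm:main}, even for operators on real random variables.

\begin{table}[t]
\centering\small
\caption{Relation to the nearest results.}\label{tab:boundary}
\begin{tabular}{L{0.22\linewidth}L{0.34\linewidth}L{0.34\linewidth}}
\toprule
Line of work & What it controls & This paper\\
\midrule
CROTS stability & The floor, given contraction and~\eqref{eq:recursion} & The exact worst-case floor, with neither hypothesis\\
Nonlinear ergodic theory & Averages for monotone nonexpansive maps & Iterates of uniformly attracting, nearly monotone maps\\
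Synchronization & Convergence in probability of monotone random flows & $L^q$ maximal and almost sure convergence\\
Small-gain theory & Norm stability of monotone systems & Passage from norm stability to pathwise risk\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Standing setting]
The metric space $(\calX,d)$ is complete and separable, and $\preceq$ is a closed partial order on it. We fix $p,q\in[1,\infty)$, $\lambda\in[0,\infty)$, a probability space $(\Omega,\calF,\Prob)$ and a sub-sigma-field $\calH\subseteq\calF$. We write $\Lambda=(1+\lambda)^{1/p}$.
\end{assumption}

The order violation is $\eta(x,y)=\inf\{d(x,x')+d(y,y'):x'\preceq y'\}$. It is continuous, is at most $d(x,y)$, and vanishes exactly when $x\preceq y$. For $\sigma,\sigma'\in\calP_p(\calX)$ put
\[
v(\sigma,\sigma')^p=\min_{\pi\in\Pi(\sigma,\sigma')}\int\eta^p\dd\pi,
\qquad
\D(\sigma,\sigma')^p=\min_{\pi\in\Pi(\sigma,\sigma')}\int(d^p+\lambda\eta^p)\dd\pi,
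\]
where $\Pi$ denotes the set of couplings. The minima are attained and are lower semicontinuous in the marginals. For these facts, the gluing lemma and basic properties of $W_p$, see \citet{villani2009}. Clearly
\begin{equation}\label{eq:compare}
v\le W_p\le\D\le\Lambda W_p.
\end{equation}
We write $\sigma\preceq\sigma'$ if some coupling is concentrated on $\{x\preceq y\}$, or equivalently if $v(\sigma,\sigma')=0$.

Let $\calS$ be the space of measurable maps $\mu:\Omega\to\calP_p(\calX)$ with $W_p(\mu,\delta_{o})\in L^q$ for a base point $o$, modulo null sets. For $\mu,\nu\in\calS$, the quantities $W_p(\mu,\nu)$, $v(\mu,\nu)$ and $\D(\mu,\nu)$ are random variables, and $\mu\preceq\nu$ is meant almost surely. The metric $\bW(\mu,\nu)=\|W_p(\mu,\nu)\|_q$ is complete.

A \emph{conditional risk functional} $\rho$ sends finite nonnegative random variables to $\calH$-measurable variables with values in $[0,\infty]$. We require monotonicity and $\rho(YZ)=Y\rho(Z)$ for finite $\calH$-measurable $Y\ge0$, where $0\cdot\infty=0$. Subadditivity is not needed. Set
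\[
[Z]_\rho=\rho(Z^p)^{1/p},\qquad
\calR(\mu,\nu)=[\D(\mu,\nu)]_\rho,\qquad
L_T(\mu)=\calR(\mu,T\mu).
\]
Taking $Y$ to be an indicator gives locality:
\begin{equation}\label{eq:local}
Z=Z'\text{ on }F\in\calH\quad\Longrightarrow\quad[Z]_\rho=[Z']_\rho\text{ on }F.
\end{equation}

We call $\rho$ \emph{$q$-finite} if $[Z]_\rho<\infty$ almost surely for every $Z\in L^q_+$. We call it \emph{$q$-bounded} if $\|[Z]_\rho\|_q\le C_\rho\|Z\|_q$ for a finite constant $C_\rho$. Luo and Yang define risk functionals as maps $L^0_+(\calF)\to L^0_+(\calH)$, so every functional meeting their definition is $q$-finite. Their examples also take infinite values, which is why we allow them. Conditional expectation is $q$-bounded with $C_\rho=1$ if $p\le q$ or $\calH=\calF$. Conditional average value-at-risk is dominated by a multiple of it, and so is $q$-bounded in the same cases. The conditional essential supremum is in general not $q$-finite.

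\section{Order Brackets}\label{sec:brackets}

This section contains the static part of the theory. We show that a small order violation can be repaired by a small displacement. We then measure order intervals with nearby endpoints.

\begin{definition}[Regular order]
The order is \emph{$\kappa$-regular}, with $\kappa\ge1$, if the following hold for all $x,y,z\in\calX$.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $\eta(x,z)\le\eta(x,y)+\eta(y,z)$.
\item There are $z^+\succeq x,y$ and $z^-\preceq x,y$ with $d(y,z^+)\le\kappa\eta(x,y)$ and $d(x,z^-)\le\kappa\eta(x,y)$.
\item If $x\preceq y\preceq z$, then $d(x,y)\le\kappa d(x,z)$.
\end{enumerate}
\end{definition}

Conditions (R1) and (R2) are preserved when the order is reversed, which exchanges the arguments of $\eta$ and of $v$.

The main example is a separable Banach space ordered by a closed convex pointed cone $K$ that is generating and normal. \emph{Generating} means $K-K=\calX$. \emph{Normal} means that $0\preceq u\preceq w$ implies $\|u\|\le C\|w\|$, which is (R3). Here $\eta(x,y)=\dist(y-x,K)$, so (R1) follows from $K+K\subseteq K$. For a closed generating cone there is $M$ such that every $e$ can be written $e_1-e_2$ with $e_i\in K$ and $\|e_i\|\le M\|e\|$ \citep[Theorem~2.37]{aliprantis2007}. Write $y-x=k+e$ with $k\in K$ and $\|e\|\le2\eta(x,y)$. Then $z^+=y+e_2$ and $z^-=x-e_2$ give (R2). This covers all separable Banach lattices and all closed convex pointed cones with interior in $\R^N$.

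\begin{lemma}[Measurable order repair]\label{lem:repair}
Let the order be $\kappa$-regular. Then $v$ satisfies the triangle inequality. For all $\mu,\nu\in\calS$ there is $\xi\in\calS$ with
\[
\mu\preceq\xi,\qquad\nu\preceq\xi,\qquad W_p(\nu,\xi)\le\kappa\,v(\mu,\nu)\quad\text{a.s.}
\]
\end{lemma}

The measure $\xi$ replaces the missing lattice supremum. We do not need it to be minimal or to depend continuously on $(\mu,\nu)$.

\begin{proof}
The triangle inequality follows from gluing, (R1) and Minkowski's inequality.

We use the following consequence of the Jankov--von Neumann theorem \citep[Theorems~18.1 and~21.10]{kechris1995}. Let $E,E'$ be Polish, let $\Gamma\subseteq E\times E'$ be Borel with a nonempty section over each point of $E$, and let $\pi$ be a Borel probability on $E$. Then some Borel map $g$ satisfies $(e,g(e))\in\Gamma$ for $\pi$-almost every $e$.

Given $\sigma,\sigma'\in\calP_p(\calX)$, let $\pi$ attain $v(\sigma,\sigma')$. Select a Borel map $z^+(x,y)$ satisfying (R2) $\pi$-almost everywhere. Its law $\sigma''$ dominates $\sigma$ and $\sigma'$, and $W_p(\sigma',\sigma'')\le\kappa v(\sigma,\sigma')$. The triples with these properties form a Borel subset of $\calP_p(\calX)^3$. A second selection, with respect to the law of $(\mu,\nu)$, gives $\xi$. It belongs to $\calS$ by~\eqref{eq:compare}.
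\end{proof}

\begin{definition}[Brackets and their moduli]
Fix $\mu^\star\in\calS$. For $r>0$, an \emph{$r$-bracket} is a quadruple $(a,b,b',c)$ in $\calS$ with
\[
a\preceq b\preceq c,\qquad a\preceq b'\preceq c,\qquad
\bW(a,\mu^\star)<r,\qquad\bW(c,\mu^\star)<r.
\]
With suprema over all $r$-brackets, set
\[
\Psi(r)=\sup\bW(b,\mu^\star),\qquad\Delta(r)=\sup\|\calR(b,b')\|_q.
\]
\end{definition}

Both moduli are nondecreasing with values in $[0,\infty]$. Neither involves an operator.

\begin{theorem}[Size of brackets]\label{thm:moduli}
For a regular order, $\Psi(r)\to0$ as $r\downarrow0$. If $\rho$ is $q$-bounded, then $\Delta(r)\le2C_\rho\Lambda\Psi(r)$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item On $\R$ with its usual order, $\Delta(r)\le2C_\rho\Lambda r$. For conditional expectation with $p\le q$, one has $\Delta(r)=2\Lambda r$ for every $\mu^\star$.
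\item Let $\R^N$ be ordered by a closed convex pointed cone with interior. If $p=1$, then $\Delta(r)\le Cr$. If $p>1$ and $\mu^\star$ is almost surely supported in a fixed ball, then $\Delta(r)\le C(r+r^{1/p})$.
\item In (b), let $N\ge2$ and let $\rho$ be conditional expectation. There is a deterministic compactly supported $\mu^\star$ with $\Delta(r)\ge C^{-1}r^{1/p}$ for $0<r\le1$.
\end{enumerate}
The constants $C\in(0,\infty)$ do not depend on $r$.
\end{theorem}

The loss in (c) has a simple source. Two laws can be close through a small shift of all the mass, while an ordered coupling between them moves a little mass a long way. An intermediate law may leave that mass far from both supports.

\begin{proof}
We use \citet[Proposition~2.4]{flandoli2017}, which holds for every closed partial order on a Polish space:
\begin{quote}
If $X_n\preceq Z_n$ and both sequences of laws converge weakly to the same law, then $d(X_n,Z_n)\to0$ in probability.
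\end{quote}
Applied to constant sequences after gluing, it also shows that the stochastic order is antisymmetric.

Let $(a_n,b_n,b_n',c_n)$ be any $2^{-n}$-brackets. It suffices to prove $\bW(a_n,b_n)\to0$. The variable
\[
G=\sum_n\big(W_p(a_n,\mu^\star)+W_p(c_n,\mu^\star)\big)
\]
is in $L^q$. Fix $\omega$ at which $G$ is finite and all the order relations hold. Gluing gives $X_n\preceq Y_n\preceq Z_n$ on an auxiliary space, with laws $a_n(\omega),b_n(\omega),c_n(\omega)$. By the quoted result, $d(X_n,Z_n)\to0$ in probability. The $p$th powers are uniformly integrable, because both marginals converge in $W_p$. Hence (R3) gives
\[
W_p(a_n(\omega),b_n(\omega))\le\kappa\|d(X_n,Z_n)\|_p\longrightarrow0.
\]
The same bound gives $W_p(a_n,b_n)\le\kappa(G+2W_p(\mu^\star,\delta_o))\in L^q$. Dominated convergence proves the claim.

The bound on $\Delta$ follows from $\D(b,b')\le\Lambda(W_p(b,\mu^\star)+W_p(b',\mu^\star))$. Parts (a)--(c) are proved in Appendix~\ref{app:moduli}.
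\end{proof}

\section{Operators and Order-Risk Floors}\label{sec:operators}

We now turn to dynamics. Throughout, $T:\calS\to\calS$ is a map and $\mu_n=T^n\mu_0$. We begin with strict contractions, for which the order need not be regular.

\begin{lemma}[Continuity of finite risks]\label{lem:risk}
Let $\rho$ be $q$-finite. If $Z_n\in L^q_+$ is nonincreasing and $\|Z_n\|_q\to0$, then $[Z_n]_\rho\to0$ almost surely.
\end{lemma}

This is the classical argument for automatic continuity of positive functionals; see \citet{biagini2009} for its role in risk theory.

\begin{proof}
Choose $n_j$ with $\sum_jj\|Z_{n_j}\|_q<\infty$, and set $Z=\sum_jjZ_{n_j}\in L^q$. For $n\ge n_j$ we have $[Z_n]_\rho\le[Z]_\rho/j$, and $[Z]_\rho$ is finite.
\end{proof}

\begin{proposition}[Contractions have no floor]\label{prop:contraction}
Let $\rho$ be $q$-finite, and let $T$ be a contraction for $\bW$ with constant $\alpha\in(0,1)$ and fixed point $\mu^\star$. For every $\mu_0$ and every positive sequence with $\sum_nw_n^{-q}<\infty$,
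\[
W_p(\mu_n,\mu^\star)+L_T(\mu_n)=o(\alpha^nw_n)\qquad\text{a.s.}
\]
\end{proposition}

Taking $w_n=(n+1)^2$ gives the theorem of Luo and Yang without~\eqref{eq:recursion}, and with $0$ in place of $\zeta/(1-a_0)$. The $q$-finiteness assumption is necessary. On $\R$, let $T$ be dilation by $\alpha$ and let $\mu_0=\delta_Z$ with $Z\in L^q_+$. Then $L_T(\mu_n)=\Lambda(1-\alpha)\alpha^n[Z]_\rho$, which tends to zero only where $[Z]_\rho$ is finite.

\begin{proof}
Put
\[
Z_n=\sup_{k\ge n}\frac{W_p(\mu_k,\mu^\star)+W_p(\mu_{k+1},\mu^\star)}{\alpha^kw_k}.
\]
Then $\|Z_n\|_q^q\le(2\bW(\mu_0,\mu^\star))^q\sum_{k\ge n}w_k^{-q}\to0$, so $Z_n\downarrow0$ almost surely. By~\eqref{eq:compare}, $L_T(\mu_n)\le\Lambda\alpha^nw_n[Z_n]_\rho$. Apply Lemma~\ref{lem:risk}.
\end{proof}

This argument sums the ambient errors. It fails when they decay slowly or persist. In those regimes we sum a different quantity.

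\begin{definition}[Ambient radius and order defect]
Fix $\mu^\star\in\calS$ and $R>0$. Let $B=\{\mu:\bW(\mu,\mu^\star)\le R\}$ and $A_n=\bigcup_{k\ge n}T^k(B)$. Define
\begin{align*}
\beta_n&=\sup\{\bW(\nu,\mu^\star):\nu\in A_n\},\qquad\beta=\lim_n\beta_n,\\
\eps_n&=\sup\{\|v(T^k\mu,T^k\nu)\|_q:\ k\ge n,\ \mu,\nu\in B,\ \mu\preceq\nu\}.
\end{align*}
\end{definition}

The sets $A_n$ and both sequences are nonincreasing, and $\eps_n\le2\beta_n$. The target $\mu^\star$ need not be a fixed point. The defect compares two orbits that start in order; it places no condition on the direction of a step $\mu_n\mapsto\mu_{n+1}$.

\begin{assumption}[Attraction with summable order defect]\label{ass:dyn}
The order is $\kappa$-regular, $(1+2\kappa)\beta<R$, and $\sum_{k\ge n}\eps_k^q<\infty$ for some $n$.
\end{assumption}

Under this assumption, fix $m\ge1$ with $(1+2\kappa)\beta_m\le R$. Fix $J_0\ge3$ such that $jm\le2^{j-1}$ for all $j\ge J_0$. Set $n_0=2^{J_0}$ and
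\begin{equation}\label{eq:rn}
t_n=\Big(\sum_{k>n/16}\eps_k^q\Big)^{1/q},\qquad
r_n=\beta_{\lceil n/8\rceil}+96\kappa q\,t_n.
\end{equation}
Then $r_n\downarrow\beta$. We have not optimized the numerical constants.

\begin{proposition}[Brackets at random times]\label{prop:chain}
Under Assumption~\ref{ass:dyn}, let $\mu_0\in B$, $n\ge n_0$ and $r>r_n$. Let $\tau,\tau'\ge n$ be bounded integer-valued random variables. Define
\[
b(\omega)=\mu_{\tau(\omega)}(\omega),\qquad b'(\omega)=\mu_{\tau'(\omega)}(\omega).
\]
Then there are $a,c\in\calS$ such that $(a,b,b',c)$ is an $r$-bracket.
\end{proposition}

This is the key estimate. The random times are arbitrary, so they may select the worst iterate in each environment. The radius does not depend on how many iterates they choose from. Repeated use of Lemma~\ref{lem:repair} alone would enlarge the radius at every step. We avoid this by taking each upper bound at an earlier time and running it forward.

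\begin{proof}
\emph{Step 1: one merger.} For an integer $s\ge0$ and $\nu_1,\nu_2\in A_{s+m}$, we claim that some $\xi$ satisfies
\begin{equation}\label{eq:merge}
\xi\in A_s,\qquad\|v(\nu_i,\xi)\|_q\le\eps_s\quad(i=1,2).
\end{equation}
Write $\nu_i=T^s\sigma_i$ with $\sigma_i\in A_m\subseteq B$. Lemma~\ref{lem:repair} gives $\sigma\succeq\sigma_1,\sigma_2$ with
\[
\bW(\sigma,\mu^\star)\le\bW(\sigma_2,\mu^\star)+\kappa\bW(\sigma_1,\sigma_2)\le(1+2\kappa)\beta_m\le R.
\]
Thus $\sigma\in B$, and $\xi=T^s\sigma$ satisfies~\eqref{eq:merge}.

\emph{Step 2: a binary tree.} Place $\nu_1,\dots,\nu_{2^j}\in A_{s+jm}$ at the leaves of a binary tree of depth $j$. Merge siblings by Step~1, so that the nodes at depth $i$ lie in $A_{s+im}$. There are $2^i$ edges between depths $i$ and $i-1$. On each, the violation from child to parent has $L^q$ norm at most $\eps_s$. The maximum of these violations therefore has norm at most $2^{i/q}\eps_s$. By the triangle inequality for $v$, the root $\xi\in A_s$ satisfies
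\begin{equation}\label{eq:tree}
\Big\|\max_lv(\nu_l,\xi)\Big\|_q\le\eps_s\sum_{i=1}^j2^{i/q}\le2q\,2^{j/q}\eps_s.
\end{equation}
Here we used $1-2^{-1/q}\ge1/(2q)$.

\emph{Step 3: joining dyadic blocks.} Let $2^J\le n<2^{J+1}$, and choose $J'\ge J$ with $\tau,\tau'<2^{J'+1}$. Put $e_j=\eps_{2^{j-2}}$. For $J\le j\le J'$, the iterates $\mu_k$ with $2^j\le k<2^{j+1}$ lie in $A_{2^j}\subseteq A_{2^{j-1}+jm}$. By~\eqref{eq:tree} there is $\xi_j\in A_{2^{j-1}}$ such that
\[
U_j=\max_{2^j\le k<2^{j+1}}v(\mu_k,\xi_j)
\quad\text{satisfies}\quad\|U_j\|_q\le2q\,2^{j/q}e_j.
\]
We construct $c_j\in A_{2^{j-2}}$ by downward induction, starting from $c_{J'}=\xi_{J'}$. For $J\le j<J'$, both $\xi_j$ and $c_{j+1}$ lie in $A_{2^{j-1}}\subseteq A_{2^{j-2}+m}$. Step~1 gives $c_j\in A_{2^{j-2}}$ with
\[
\|v(\xi_j,c_j)\|_q\le e_j,\qquad\|v(c_{j+1},c_j)\|_q\le e_j.
\]
The triangle inequality now yields
\[
U:=\max_{2^J\le k<2^{J'+1}}v(\mu_k,c_J)
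\le\max_{J\le j\le J'}U_j+\sum_{j=J}^{J'-1}\big(v(\xi_j,c_j)+v(c_{j+1},c_j)\big).
\]
Let $t=(\sum_{j\ge J}2^je_j^q)^{1/q}$. The first term has norm at most $(\sum_j\|U_j\|_q^q)^{1/q}\le2qt$. Since $e_j\le2^{-j/q}t$, the second has norm at most $4qt$. Monotonicity of $\eps_k$ gives
\[
2^je_j^q\le8\sum_{2^{j-3}<k\le2^{j-2}}\eps_k^q.
\]
As $2^{J-3}>n/16$, it follows that $t\le8t_n$. Hence, for every $J'$,
\[
\|U\|_q\le48q\,t_n,\qquad\bW(c_J,\mu^\star)\le\beta_{2^{J-2}}\le\beta_{\lceil n/8\rceil}.
\]

\emph{Step 4: two repairs.} Both $v(b,c_J)$ and $v(b',c_J)$ are at most $U$. Lemma~\ref{lem:repair} gives $c'\succeq b,c_J$ with $W_p(c_J,c')\le\kappa U$. Since $v(c_J,c')=0$, we have $v(b',c')\le U$. A second application gives $c\succeq b',c'$ with $W_p(c',c)\le\kappa U$. Thus $c\succeq b,b'$ and
\[
\bW(c,\mu^\star)\le\beta_{\lceil n/8\rceil}+2\kappa\|U\|_q\le r_n<r.
\]
Only (R1) and (R2) were used, and reversing the order changes neither $\beta_k$ nor $\eps_k$. The same argument for the reversed order gives $a$.
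\end{proof}

\begin{theorem}[Maximal convergence with an exact order-risk floor]\label{thm:main}
Let the order be $\kappa$-regular, and let $\rho$ be any conditional risk functional.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $T$ satisfy Assumption~\ref{ass:dyn}, and let $r_n$ be as in~\eqref{eq:rn}. For all $\mu_0\in B$, $n\ge n_0$ and $r>r_n$,
\[
\Big\|\sup_{k\ge n}W_p(\mu_k,\mu^\star)\Big\|_q\le\Psi(r),\qquad
\Big\|\sup_{k\ge n}L_T(\mu_k)\Big\|_q\le\Delta(r).
\]
In particular, $\|\limsup_nL_T(\mu_n)\|_q\le\Delta(r)$ for every $r>\beta$.
\item If also $\beta=0$, then $\sup_{k\ge n}W_p(\mu_k,\mu^\star)\to0$ in $L^q$, uniformly over $\mu_0\in B$. Each such orbit converges to $\mu^\star$ almost surely. If $\rho$ is $q$-finite, then $L_T(\mu_n)\to0$ almost surely.
\item Suppose that $(\Omega,\calH,\Prob)$ is atomless. For $r>0$ and $R\ge(1+2\kappa)r$,
\[
\sup_{T,\mu_0}\Big\|\limsup_{n\to\infty}L_T(T^n\mu_0)\Big\|_q=\Delta(r),
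\]
where $\mu_0\in B$ and $T$ ranges over the maps satisfying Assumption~\ref{ass:dyn} with $\beta<r$. The supremum is unchanged if $T$ is required to preserve order and to have finite range in $\{\nu:\bW(\nu,\mu^\star)<r\}$.
\end{enumerate}
\end{theorem}

The theorem assumes no leakage recursion, contraction or continuity. Parts (a) and (c) also cover risks that are not $q$-finite, for which $\Delta(r)$ may be infinite. The sharpness result of \citet{luo2026} concerns sequences obeying~\eqref{eq:recursion}. Part (c) is realized by operators on the space itself.

\begin{proof}
(a) Fix $n'\ge n$. Let $\tau$ be the first index in $[n,n']$ that maximizes $W_p(\mu_k,\mu^\star)$, and let $\tau'=\tau$. Proposition~\ref{prop:chain} gives
\[
\Big\|\max_{n\le k\le n'}W_p(\mu_k,\mu^\star)\Big\|_q=\bW(b,\mu^\star)\le\Psi(r).
\]
Next let $\tau$ be the first index in $[n,n']$ that maximizes $L_T(\mu_k)$, and let $\tau'=\tau+1$. The sets $\{\tau=k\}$ belong to $\calH$. By~\eqref{eq:local},
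\[
\calR(b,b')=\max_{n\le k\le n'}L_T(\mu_k).
\]
Proposition~\ref{prop:chain} bounds the norm of this variable by $\Delta(r)$. Let $n'\to\infty$ and use monotone convergence. The last assertion follows from $r_n\downarrow\beta$.

(b) Put $Z_n=\sup_{k\ge n}W_p(\mu_k,\mu^\star)$. For large $n$, part (a) gives $\|Z_n\|_q\le\Psi(r_n+1/n)$. This tends to zero by Theorem~\ref{thm:moduli}. Since $Z_n$ is nonincreasing, it also tends to zero almost surely. Finally $L_T(\mu_n)\le2\Lambda[Z_n]_\rho$ for large $n$, and Lemma~\ref{lem:risk} applies.

(c) The upper bound is (a). For the lower bound, fix an $r$-bracket $(a,b,b',c)$. If $a=c$ almost surely, then $b=b'$ by antisymmetry, and $\calR(b,b')=0$. So assume $\Prob(a\ne c)>0$.

Partition $\Omega$ into sets $F_0,\dots,F_\ell\in\calH$ of equal probability, labelled so that $F_0\cap\{a\ne c\}$ has positive probability. The existence of such partitions for all $\ell$ shows that $\calF$ is atomless as well. We can therefore split $F_0\cap\{a\ne c\}$ into sets $M_1,\dots,M_{2\ell}\in\calF$ of positive probability. For $1\le j\le\ell$ define
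\[
\nu_{2j-1}=\begin{cases}b&\text{on }F_j,\\c&\text{on }M_{2j-1},\\a&\text{elsewhere},\end{cases}
\qquad
\nu_{2j}=\begin{cases}b'&\text{on }F_j,\\c&\text{on }M_{2j},\\a&\text{elsewhere}.\end{cases}
\]
All these measures lie between $a$ and $c$. They are pairwise incomparable: $\nu_i\preceq\nu_k$ with $i\ne k$ would force $c\preceq a$ on $M_i$. Moreover $W_p(\nu_i,a)$ is dominated by the fixed $L^q$ variable $W_p(a,b)+W_p(a,b')+W_p(a,c)$. It vanishes outside a set of probability $2/(\ell+1)$. So for large $\ell$ we have $\bW(\nu_i,\mu^\star)<r$ for all $i$.

Let $I(\mu)=\{i:\nu_i\preceq\mu\}$. With indices modulo $2\ell$, define
\[
T\mu=\begin{cases}a&\text{if }I(\mu)=\varnothing,\\
\nu_{i+1}&\text{if }I(\mu)=\{i\},\\
c&\text{if }|I(\mu)|\ge2.\end{cases}
\]
Since $I(\mu)$ increases with $\mu$, the map $T$ preserves order. Its range is finite and lies in the open $r$-ball. Hence $\eps_n=0$, $\beta<r$, and Assumption~\ref{ass:dyn} holds.

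Incomparability gives $T\nu_i=\nu_{i+1}$, so the orbit of $\nu_1\in B$ is periodic. By~\eqref{eq:local}, $L_T(\nu_{2j-1})=\calR(b,b')$ on $F_j$. Therefore
\[
\limsup_nL_T(T^n\nu_1)\ge\calR(b,b')\,\mathbf 1_{\Omega\setminus F_0}.
\]
As $\ell\to\infty$, we have $\Prob(F_0)\to0$. Fatou's lemma shows that the supremum in (c) is at least $\|\calR(b,b')\|_q$. The bracket was arbitrary.
\end{proof}

\begin{theorem}[Necessity of the hypotheses]\label{thm:necessity}
Let $\calH=\calF$ be atomless, let $\rho$ be the identity, and let $\mu^\star=\delta_0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $\calX=\R$, and let $s_n\downarrow0$ be any sequence with $\sum_ns_n^q=\infty$. There is a Lipschitz map $T$ with $\beta_n,\eps_n\le s_n$ for all $n\ge1$ and all $R$, and with an orbit whose floor is $+\infty$ almost surely.
\item Let $\calX=\R$. There is an order-preserving $T$ such that every orbit converges to $\delta_0$ in $\bW$, while one orbit has floor $+\infty$ almost surely.
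\item Let $\calX$ be a separable Banach space ordered by a closed convex pointed cone $K$. Then $K$ is normal and generating if and only if every order-preserving $T$ with $\sup_{\mu\in\calS}\bW(T^n\mu,\delta_0)\to0$ has zero floor along every orbit.
\end{enumerate}
\end{theorem}

By (a), no rate that fails to be $q$-summable can be allowed for the order defect. By (b), uniform attraction cannot be weakened to convergence of each orbit. Part (c) shows that, for Banach cones, regularity is exactly what the zero-floor conclusion requires.

\begin{proof}
For a normal generating cone, the zero-floor property is Theorem~\ref{thm:main}(b). The remaining assertions follow from the four constructions in Appendix~\ref{app:necessity}.
\end{proof}

\section{Consequences for Reliable Learning}

We apply the main theorem to three kinds of dynamics that need not be strict contractions. The order is regular throughout.

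\paragraph{Learned approximations of an ideal operator.}
Let $S$ be an $\alpha$-contraction with fixed point $\mu^\star$. Let $T$ preserve order and satisfy $\sup_\mu\bW(T\mu,S\mu)\le\delta$. The perturbation theorem of \citet{luo2026} requires $T$ to be a contraction and bounds its leakage through~\eqref{eq:recursion}. Here we only need
\[
\bW(T\mu,\mu^\star)\le\alpha\bW(\mu,\mu^\star)+\delta,
\]
which gives $\beta\le r_*:=\delta/(1-\alpha)$ for every $R$. Taking $R$ large, every orbit satisfies
\[
\Big\|\limsup_nL_T(\mu_n)\Big\|_q\le\inf_{r>r_*}\Delta(r).
\]
On the line, with $q$-bounded risk, this is at most $2C_\rho\Lambda\delta/(1-\alpha)$.

Equality occurs for all $\alpha$ and $\delta$. Let $\Omega$ consist of two equally likely points, with $\calH=\calF$ and identity risk. Let $S$ swap the two environments and dilate by $\alpha$. Let $T$ swap them and push forward by the nondecreasing map
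\[
x\longmapsto\alpha x+(1-\alpha)\max\{-r_*,\min\{x,r_*\}\}.
\]
Starting from $(\delta_{r_*},\delta_{-r_*})$, each environment moves from $r_*$ to $-r_*$ at every second step. The floor is $2\Lambda r_*$.

In $\R^N$, for a boundedly supported target and fixed $\alpha$, Theorem~\ref{thm:moduli}(b) gives a floor $O(\delta^{1/p})$ as $\delta\to0$. For $N\ge2$ and atomless evidence, the exponent is optimal by Theorems~\ref{thm:moduli}(c) and~\ref{thm:main}(c). Indeed, the maps constructed there with $r=\delta$ are $\delta$-close to the constant contraction $S\equiv\mu^\star$.

\paragraph{Arbitrarily weak contractions.}
Let $T$ preserve order and satisfy $\bW(T\mu,T\nu)\le\varphi(\bW(\mu,\nu))$. Here $\varphi$ is nondecreasing and its iterates satisfy $\varphi^n(t)\to0$ for all $t$. Such a map on a complete metric space has a unique fixed point $\mu^\star$ \citep{matkowski1975}. Then $\beta_n\le\sup_{k\ge n}\varphi^k(R)\to0$ for every $R$. So every orbit converges almost surely and has zero floor for every $q$-finite risk, however slowly $\varphi^n$ decays. On the line, with $q$-bounded risk, we also get the rate
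\[
\Big\|\sup_{k\ge n}L_T(\mu_k)\Big\|_q\le2C_\rho\Lambda\,\beta_{\lceil n/8\rceil}
\qquad(\mu_0\in B,\ n\ge n_0).
\]

\paragraph{Saturating updates across environments.}
On the line, let $g(x)=x(1+|x|^\gamma)^{-1/\gamma}$ with $\gamma>0$. Let $P$ be any positive linear operator of norm at most one on $L^q(\Omega)$; it need not be bounded on $L^\infty$. The update $T\mu=\delta_{P(\int g\dd\mu)}$ preserves order. The functions $g$ and $t\mapsto g(t^{1/q})^q$ are concave and increasing on $[0,\infty)$. Jensen's inequality gives $\bW(T\mu,\delta_0)\le g(\bW(\mu,\delta_0))$, and hence $\beta_n\le n^{-1/\gamma}$. For $\gamma\ge q$ this bound is not $q$-summable, so the argument of Proposition~\ref{prop:contraction} does not apply. Theorem~\ref{thm:main} still gives almost sure convergence, and a zero floor for $q$-finite risks.

\section{Conclusion}

We have derived the order-risk floor from the dynamics and the geometry of the order. For $q$-finite risks, strict contractions have no floor. Beyond contraction, a $q$-summable order defect turns uniform ambient attraction into a maximal inequality. For atomless evidence, the bracket modulus $\Delta$ is then the exact worst-case floor.

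Three questions remain open here. The hard cost $\lambda=\infty$ is not covered by our convergence results. The general extremal operators in Theorem~\ref{thm:main}(c) are discontinuous, and smaller floors may hold under a prescribed Lipschitz bound. Finally, we have characterized the admissible orders only among Banach cones, and not among all closed orders on Polish spaces.

\appendix

\section{Proof Details for the Bracket Moduli}\label{app:moduli}

\subsection{The line}
In a bracket, the quantile functions of $b$ and $b'$ lie between those of $a$ and $c$. Since $W_p$ is the $L^p$ distance between quantile functions, $W_p(b,b')\le W_p(a,c)$. Thus $\Delta(r)\le2C_\rho\Lambda r$.

Conversely, for $0<s<r$, let $a=b'$ be the translate of $\mu^\star$ by $-s$, and let $b=c$ be its translate by $s$. Every coupling $(X,Y)$ of $b(\omega)$ and $b'(\omega)$ has $\E(X-Y)=2s$. As $\eta(x,y)=(x-y)_+$, Jensen's inequality gives $\D(b,b')\ge2\Lambda s$. For conditional expectation this yields $\Delta(r)\ge2\Lambda r$, proving Theorem~\ref{thm:moduli}(a).

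\subsection{Upper bounds in Euclidean space}
Since the cone $K$ is closed and pointed, there are a unit vector $u$ and $\gamma>0$ with $|z|\le\gamma\langle u,z\rangle$ on $K$. Take an $r$-bracket, and put $G=W_p(a,\mu^\star)+W_p(c,\mu^\star)$. Then $\|G\|_q<2r$.

For fixed $\omega$, take $X\preceq Y\preceq Z$ with laws $a,b,c$, and put $H=\langle u,Z-X\rangle\ge0$. Then
\[
|Y-X|\le\gamma H,\qquad\E H\le W_1(a,c)\le G.
\]
For $p=1$ this gives $W_1(a,b)\le\gamma G$.

Now suppose that $\mu^\star$ is supported in $\{|x|\le M\}$. We have
\[
H\le\min\{H,2M\}+(|X|-M)_++(|Z|-M)_+.
\]
The first term has $L^p$ norm at most $(2M)^{1-1/p}G^{1/p}$. The other two are distances to the supporting ball, so their norms sum to at most $G$. Hence
\[
W_p(a,b)\le\gamma\big((2M)^{1-1/p}G^{1/p}+G\big).
\]
The same estimates hold for $b'$. Take $L^q$ norms, use $\|G^{1/p}\|_q\le\|G\|_q^{1/p}$, and apply~\eqref{eq:compare}. This proves Theorem~\ref{thm:moduli}(b).

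\subsection{The lower bound in dimension at least two}
Choose linearly independent unit vectors $e,f\in K$. Let $h:[0,2]\to\R^N$ be the unit-speed polygonal path through $0$, $e$ and $e+f$. The point $z=(e+f)/2$ has distance $d_0>0$ from this path. Let $U$ be uniform on $[0,2]$, and let $a=\mu^\star$ be the law of $h(U)$.

Put $s=r/2\le1/2$. Define $b$ and $c$ by replacing $h(U)$, on the event $\{U<s\}$, with $z$ and with $e+f$ respectively. On that event $h(U)\preceq z\preceq e+f$, so $a\preceq b\preceq c$. The measure $c$ is also the law of $h(\min\{U+s,2\})$. Thus $W_p(a,c)\le s<r$, and $(a,b,a,c)$ is an $r$-bracket. Since $b$ has mass $s/2$ at $z$,
\[
\Delta(r)\ge W_p(b,a)\ge d_0(r/4)^{1/p}.
\]
This proves Theorem~\ref{thm:moduli}(c).

\section{Proof Details for Necessity}\label{app:necessity}

All four constructions use the same random variables. Let $(s_n)_{n\ge0}$ be the given sequence in Theorem~\ref{thm:necessity}(a), and take $s_n=(n+1)^{-1/q}$ in the other parts. Put
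\[
h_n=\Big(2\sum_{k\le n}s_k^q\Big)^{1/q},\qquad\pi_n=(s_n/h_n)^q.
\]
Then $h_n\uparrow\infty$, $\pi_n\le1/2$ and $\pi_n\downarrow0$. Also $\sum_n\pi_n=\infty$, because $\sum_{k<n\le l}\pi_n\ge\frac12(1-h_k^q/h_l^q)$.

Choose independent events $E_n$ of probabilities $\pi_n$, and set $x_n=h_n\mathbf 1_{E_n}$. Thus $\|x_n\|_q=s_n$. The events $E_{2n}\setminus E_{2n+1}$ are independent and their probabilities have infinite sum. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:spikes}
E_n\setminus E_{n+1}\text{ occurs infinitely often},\qquad\limsup_n|x_n-x_{n+1}|=\infty.
\end{equation}
For the identity risk, $L_T(\mu)\ge W_p(\mu,T\mu)$.

\subsection{Nonsummable order defect}
Restricting to $E_l\setminus E_n$ shows that
\begin{equation}\label{eq:separated}
\|tx_n-x_l\|_q\ge s_l/2\qquad(t\in\R,\ l\ne n).
\end{equation}
Let $\theta_n(\mu)=(1-4\bW(\mu,\delta_{x_n})/s_n)_+$. By~\eqref{eq:separated}, at most one of these numbers is nonzero for each $\mu$. Define $T\mu$ to be the random Dirac mass at $\sum_n\theta_n(\mu)x_{n+1}$. At most two terms contribute to a difference, so
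\[
\bW(T\mu,T\nu)\le\sum_n|\theta_n(\mu)-\theta_n(\nu)|\,s_{n+1}\le8\bW(\mu,\nu).
\]
By~\eqref{eq:separated} and induction, $T^k(\calS)\subseteq\{\delta_{tx_n}:0\le t\le1,\ n\ge k\}$ for $k\ge1$. Hence $\beta_k\le s_k$. Since $v(\delta_y,\delta_{y'})\le y$ for $y,y'\ge0$, also $\eps_k\le s_k$. Finally $T\delta_{x_n}=\delta_{x_{n+1}}$, and~\eqref{eq:spikes} proves Theorem~\ref{thm:necessity}(a).

\subsection{Nonuniform attraction}
For a set $I$ of indices, let $y(I)=\sup_{n\in I}x_n$, with $y(\varnothing)=0$. For $\mu\in\calS$ put $I=I(\mu)=\{n:\delta_{x_n}\preceq\mu\}$. Then $y(I)\le W_p(\mu,\delta_0)\in L^q$. It follows that $\sum_{n\in I}\pi_n<\infty$, since otherwise $y(I)=\infty$ almost surely. Considering the events on which exactly one $E_n$ with $n\in I$ occurs, we obtain
\[
\E\,y(I)^q\ge\prod_{l\in I}(1-\pi_l)\sum_{n\in I}s_n^q.
\]
The product is positive, so $\sum_{n\in I}s_n^q<\infty$. Therefore $T\mu=\delta_{y(I(\mu)+1)}$ defines an order-preserving map of $\calS$ into itself.

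Suppose that $\sum_{n\in I'}\pi_n<\infty$ and $l\notin I'$. With positive probability $E_l$ occurs while no $E_n$ with $n\in I'$ does. Thus $I(\delta_{y(I')})=I'$. By induction, $T^k\mu=\delta_{y(I+k)}$ for $k\ge1$. Dominated convergence gives
\[
\bW(T^k\mu,\delta_0)^q\le\sum_{n\in I}s_{n+k}^q\longrightarrow0.
\]
Again $T\delta_{x_n}=\delta_{x_{n+1}}$, and~\eqref{eq:spikes} proves Theorem~\ref{thm:necessity}(b).

\subsection{Cones that are not generating}
Choose a unit vector $e$ outside the linear subspace $K-K$. Let $\bar\mu(\omega)$ be the Bochner mean of $\mu(\omega)$. Say that $\mu$ has type $n$ if $\bar\mu-x_ne\in K-K$ outside a null set. Each $\mu$ has at most one type, and $\delta_0$ has none. Set $T\mu=\delta_{x_{n+1}e}$ if $\mu$ has type $n$, and $T\mu=\delta_0$ if it has no type.

If $\mu\preceq\nu$, then $\bar\nu-\bar\mu\in K$ almost surely, so $T\mu=T\nu$. Hence $T$ preserves order. Also $\sup_\mu\bW(T^k\mu,\delta_0)\le s_k$ for $k\ge1$. The orbit $(\delta_{x_ne})_n$ has infinite floor by~\eqref{eq:spikes}.

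\subsection{Cones that are not normal}
Choose inductively $0\preceq u_j\preceq w_j$ with $\|u_j\|=1$ and $\|w_j\|\le2^{-j-2}d_j$, where
\[
d_j=\min\big(\{1\}\cup\{\dist(-u_n,K):n<j\}\big).
\]
Each $d_j$ is positive because $K$ is closed and pointed. The choice is possible because $K$ is not normal.

Put $z_l=\sum_{j\ge l}w_j$ and $z_\infty=0$. The $z_l$ decrease in the order and tend to zero in norm, with $u_l\preceq z_l$ and $\|z_l\|<d_l$. In particular $u_n\not\preceq z_l$ for $n<l$.

Let $\nu_n=\delta_{u_n\mathbf 1_{E_n}}$. These measures are pairwise incomparable, and $\bW(\nu_n,\delta_0)\to0$. Put $n(\mu)=\inf\{n:\nu_n\preceq\mu\}$, with $\inf\varnothing=\infty$. Define
\[
T\nu_n=\nu_{n+1},\qquad T\mu=\delta_{z_{n(\mu)+1}}\quad\text{for all other }\mu.
\]
In every case $\delta_0\preceq T\mu\preceq\delta_{z_{n(\mu)+1}}$.

To check order preservation, let $\mu\preceq\mu'$ with $\mu\ne\mu'$. If $n(\mu)=\infty$, then $T\mu=\delta_0\preceq T\mu'$. Otherwise $\mu'$ is none of the $\nu_l$, since $\nu_{n(\mu)}\preceq\mu\preceq\nu_l$ would force $\mu=\nu_l$. As $n(\mu')\le n(\mu)$,
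\[
T\mu\preceq\delta_{z_{n(\mu)+1}}\preceq\delta_{z_{n(\mu')+1}}=T\mu'.
\]

Finally, $n(\delta_{z_l})=l$, and $\delta_{z_l}$ is none of the $\nu_n$. So $T\delta_{z_l}=\delta_{z_{l+1}}$, and likewise $T\delta_0=\delta_0$. For $k\ge1$ this gives
\[
T^k(\calS)\subseteq\{\delta_0\}\cup\{\nu_l,\delta_{z_l}:l\ge k\},
\]
and the attraction is uniform. By~\eqref{eq:spikes}, the orbit $(\nu_n)_n$ has floor at least one almost surely. This completes the proof of Theorem~\ref{thm:necessity}(c).

\begin{thebibliography}{99}\small

\bibitem[Aliprantis and Tourky(2007)]{aliprantis2007}
C.~D. Aliprantis and R.~Tourky. \emph{Cones and Duality}. American Mathematical Society, 2007.

\bibitem[Biagini and Frittelli(2009)]{biagini2009}
S.~Biagini and M.~Frittelli. On the extension of the Namioka--Klee theorem and on the Fatou property for risk measures. In \emph{Optimality and Risk: Modern Trends in Mathematical Finance}. Springer, 2009.

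\bibitem[Chueshov and Scheutzow(2004)]{chueshov2004}
I.~Chueshov and M.~Scheutzow. On the structure of attractors and invariant measures for a class of monotone random systems. \emph{Dynamical Systems}, 19:127--144, 2004.

\bibitem[Flandoli et~al.(2017)]{flandoli2017}
F.~Flandoli, B.~Gess, and M.~Scheutzow. Synchronization by noise for order-preserving random dynamical systems. \emph{Annals of Probability}, 45:1325--1350, 2017. arXiv:1503.08737.

\bibitem[Fritz and Perrone(2020)]{fritz2020}
T.~Fritz and P.~Perrone. Stochastic order on metric spaces and the ordered Kantorovich monad. \emph{Advances in Mathematics}, 366:107081, 2020.

\bibitem[Garsia(1965)]{garsia1965}
A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. \emph{Journal of Mathematics and Mechanics}, 14:381--382, 1965.

\bibitem[Gl\"uck and Mironchenko(2021)]{gluck2021}
J.~Gl\"uck and A.~Mironchenko. Stability criteria for positive linear discrete-time systems. \emph{Positivity}, 25, 2021. arXiv:2011.02251.

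\bibitem[Kechris(1995)]{kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Krengel(1987)]{krengel1987}
U.~Krengel. An example concerning the nonlinear pointwise ergodic theorem. \emph{Israel Journal of Mathematics}, 58:193--197, 1987.

\bibitem[Lin and Wittmann(1991)]{lin1991}
M.~Lin and R.~Wittmann. Pointwise ergodic theorems for certain order preserving mappings in $L^1$. In \emph{Almost Everywhere Convergence II}, pages 191--207. Academic Press, 1991.

\bibitem[Luo and Yang(2026)]{luo2026}
L.~Luo and J.~Yang. Conditional random ordered transport spaces. arXiv:2606.08113, 2026.

\bibitem[Matkowski(1975)]{matkowski1975}
J.~Matkowski. Integrable solutions of functional equations. \emph{Dissertationes Mathematicae}, 127, 1975.

\bibitem[Mironchenko et~al.(2021)]{mironchenko2021}
A.~Mironchenko, C.~Kawan, and J.~Gl\"uck. Nonlinear small-gain theorems for input-to-state stability of infinite interconnections. \emph{Mathematics of Control, Signals, and Systems}, 33, 2021. arXiv:2007.05705.

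\bibitem[M\"uller and Scarsini(2006)]{muller2006}
A.~M\"uller and M.~Scarsini. Stochastic order relations and lattices of probability measures. \emph{SIAM Journal on Optimization}, 16:1024--1043, 2006.

\bibitem[Shi(2026)]{shi2026}
J.~Shi. A fixed point theorem for random asymptotically pointwise contractions. arXiv:2604.11228, 2026.

\bibitem[Talagrand(2014)]{talagrand2014}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wittmann(1991)]{wittmann1991}
R.~Wittmann. Hopf's ergodic theorem for nonlinear operators. \emph{Mathematische Annalen}, 289:239--253, 1991.

\end{thebibliography}
\end{document}
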